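# Trust-Region Consensus-Based Optimization: Global Convergence at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beddrich, Chenchene, Fornasier, Huang and Wohlmuth proposed two heuristics for consensus-based optimization with few particles: noise far above the stability limit, and projection onto a shrinking ball around the consensus point. They left open whether these heuristics admit convergence guarantees. We prove such guarantees for sufficiently strong noise and an explicit temperature rule. The objectives may be nonseparable, discontinuous and highly multimodal, provided that correcting a large coordinate error lowers the objective. With max-norm balls, Õ(d) particles reach the global minimizer to accuracy ε in Õ(√d log(1/ε)) iterations, also under box constraints. With Euclidean balls the cost remains polynomial in d and log(1/ε). We also compute global minimizers of Allen–Cahn energies with an obstacle and nonnegative boundary data, at a cost polynomial in the number of nodes and the inverse interface width. The proofs use neither a mean-field limit nor Laplace's principle.

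## 1 Introduction

We study the computation of a global minimizer $x^*$ of a Borel function $\mathcal E$ on a box $\mathcal D=\prod_{j=1}^d[l_j,u_j]$, $d\ge2$, from function values alone. The bounds $l_j<u_j$ may be infinite.

Consensus-based optimization (CBO) [21, 10] moves $N$ noisy particles towards a Gibbs-weighted mean of their positions. Its general convergence theory [8, 14] passes to a mean-field limit and applies Laplace's principle. This requires the swarm to charge a small neighbourhood of $x^*$, so the resulting particle numbers are in general at least exponential in $d$.

Beddrich et al. [3] extended this theory to the projected scheme of [2] on convex domains; see also [17]. They then minimized the Rastrigin function in dimension $100$ with the help of two modifications:

- a noise level $\sigma=S\sqrt{2\lambda}$ with $S>1$, outside the range of their theorem;
- a projection of all particles onto a ball around the consensus point, whose radius is a fraction $\gamma$ of the radius of the swarm.

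They pose the analysis of these heuristics as an open problem. They also leave open the analysis of their computations for Allen–Cahn energies with obstacles.

We analyze the following scheme. Here $\|\cdot\|$ is either the Euclidean norm $|\cdot|$, as in [3], or the max-norm $|\cdot|_\infty$. The symbol $\Pi$ denotes orthogonal projection and $\odot$ the coordinatewise product.

> **Algorithm: trust-region CBO.** Draw $X_0^1,\dots,X_0^N$ independently and uniformly from a bounded box $W_{\rm in}\subset\mathcal D$ with longest side $2r_{\rm in}$. At step $k$ put
> $$m_k(\alpha)=\frac{\sum_iX_k^ie^{-\alpha\mathcal E(X_k^i)}}{\sum_ie^{-\alpha\mathcal E(X_k^i)}},\qquad \varrho_k(\alpha)=\max_i\|X_k^i-m_k(\alpha)\|.$$
> Let $m_k=m_k(\alpha_k)$, $R_k=\gamma\varrho_k(\alpha_k)$ and $B_k=\{x:\|x-m_k\|\le R_k\}$. With independent standard Gaussian vectors $\xi_k^i$, set
> $$X_{k+1}^i=\Pi_{B_k}\Pi_{\mathcal D}\Big(X_k^i-\lambda\Delta t\,(X_k^i-m_k)+\sigma\sqrt{\Delta t}\;\xi_k^i\odot(X_k^i-m_k)\Big).\tag{1.1}$$

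We allow any $\lambda\Delta t\in(0,1]$ and write $a=1-\lambda\Delta t$ and $s=\sigma\sqrt{\Delta t}$.

The inverse temperatures depend on two parameters $\chi,\theta\in(0,1)$. Let $\alpha_0=0$, and for $k\ge1$ let
$$\bar\alpha_k=\frac{\chi}{\max_i\mathcal E(X_k^i)-\min_i\mathcal E(X_k^i)}.$$
Then $\alpha_k$ is the first of the values $\min\{n\theta,1\}\bar\alpha_k$, $n=1,2,\dots$, for which
$$\gamma\varrho_k(\alpha)\ge(1-\theta)\varrho_k(0).\tag{1.2}$$
If there is none, $\alpha_k=\bar\alpha_k$. If all objective values coincide, $m_k(\alpha)$ does not depend on $\alpha$, and $\bar\alpha_k$ may be taken arbitrarily large. The rule needs no additional evaluations of $\mathcal E$.

> **Assumptions.** There is $\kappa\ge2$ such that every $r\in[\varepsilon/4,r_{\max}]$ admits a number $\omega(r)>0$ with the following properties. Let $x,x'\in\mathcal D$ lie within max-norm distance $3r$ of $x^*$ and differ only in coordinate $j$.
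>
> **(A1)** $|\mathcal E(x)-\mathcal E(x')|\le\omega(r)$.
>
> **(A2)** If $|x_j-x_j^*|\ge r$ and $|x_j'-x_j^*|\le r/\kappa$, then $\mathcal E(x)-\mathcal E(x')\ge\omega(r)/\kappa$.

The algorithm does not use $\omega$. Assumption (A2) concerns only moves that essentially reset a coordinate to its optimal value. It does not ask that $\mathcal E$ decrease along the way. Two examples follow by direct substitution.

1. Let $\mathcal E(x)=\sum_jf_j(x_j)+f_0(x)$, where
$$\mu|t-x_j^*|^2\le f_j(t)-f_j(x_j^*)\le L|t-x_j^*|^2,\qquad|\partial_jf_0(x)|\le\tfrac{\mu}{40}|x-x^*|_\infty .$$
Then $\omega(r)=10Lr^2$ and $\kappa=20L/\mu$ work for all $r$. This includes the Rastrigin function on every box containing the origin.
2. Let $\mathcal E(x)=\sum_jf_j(x_j)$ with arbitrary $L$-Lipschitz functions satisfying $f_j(t)-f_j(x_j^*)\ge g>0$ for $|t-x_j^*|\ge\varepsilon/4$. Then $\omega(r)=6Lr$ and $\kappa=\max\{2,7Lr_{\max}/g\}$ work. The minimizer may lie in a narrow well far from all other good points.

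Let $\varepsilon\le r_{\rm in}$ and $\delta\le1/2$, and put $\Upsilon=\kappa d\,\delta^{-1}\log(4r_{\rm in}/\varepsilon)$. Call a run *successful within $K$ steps* if $R_k\le\varepsilon/3$ for some $k\le K$, and $|m_k-x^*|_\infty\le\varepsilon$ at the first such $k$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.1 (max-norm balls).** *Let $x^*\in W_{\rm in}$, and assume (A1)–(A2) with $r_{\max}=r_{\rm in}$. There are $\gamma,\chi,\theta$ and*
$$N\le C\kappa^6\,d\log^2\Upsilon,\qquad K\le C\kappa^3\sqrt{d\log\Upsilon}\,\log(4r_{\rm in}/\varepsilon)$$
*such that the run is successful within $K$ steps with probability at least $1-\delta$ whenever $s\ge C\mathsf aK(Nd/\delta)^2$. Here $\mathsf a$ is the ratio of the longest to the shortest side of $W_{\rm in}$.*

Any number of constraints may be active at $x^*$. The next theorem concerns the two heuristics in the form stated in [3].

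**Theorem 1.2 (Euclidean balls).** *Let $\mathcal D=\mathbb R^d$, let $W_{\rm in}$ be a cube containing $x^*$, and assume (A1)–(A2) with $r_{\max}=2\sqrt d\,r_{\rm in}$. There are $\gamma,\chi,\theta$ and $N,K\le\Upsilon^{C\kappa\log\kappa}$ such that the run is successful within $K$ steps with probability at least $1-\delta$ whenever $s\ge N^5$.*

In both theorems $N,K,\gamma,\chi,\theta$ depend only on $d,\kappa,\delta$ and $r_{\rm in}/\varepsilon$. Their values are given in Section 5.

The method also applies to strongly coupled objectives. Index the coordinates by the interior nodes of the grid $\{0,\dots,M\}^n$, $M\ge3$, and set $x_j=g_j$ at boundary nodes. Up to a constant factor, the discrete Allen–Cahn energy with interface width $\epsilon\in(0,1]$ is
$$\mathcal E(x)=\frac12\sum_{\text{edges }jj'}(x_j-x_{j'})^2+\frac{\Lambda}{4}\sum_j(x_j^2-1)^2,\qquad\Lambda=(M\epsilon)^{-2}.\tag{1.3}$$

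**Theorem 1.3 (obstacle problem).** *Fix $n\ge1$ and $\mathsf b\ge2$. Let $0\le g\le\mathsf b$, with $g\ge1$ on the face $j_1=M$. Let $u_j=\infty$, and let the obstacle satisfy $l_j\le\mathsf b-1$, with $l_j=-\infty$ at one node at least. Start the max-norm algorithm from $W_{\rm in}=\mathcal D\cap[-\mathsf b,\mathsf b]^d$.*

*For suitable $\gamma,\chi,\theta$, with $N$, $K$ and $s$ polynomial in $M,1/\epsilon,1/\varepsilon,1/\delta$, it returns within $K$ steps a point at max-norm distance at most $\varepsilon$ from a global minimizer of (1.3), with probability at least $1-\delta$.*

The initial swarm carries no information about the phase at the unconstrained nodes. For comparison, the one-dimensional Allen–Cahn gradient flow has states that persist for times exponential in $1/\epsilon$ [7].

**Earlier work.** The closest complexity results are due to Bonandin, Riedl and Veneruso [5]. For additively separable objectives they show that the anisotropic mean-field dynamics decouples, and they obtain bounds governed by the separate components. Fiedler and Roith [12] study linearly separable objectives. Our results require no separability, and Theorem 1.1 allows constraints. In the first example above, its particle number depends on the accuracy only through $\log\log(1/\varepsilon)$. Other related variants are truncated noise [15], consensus freezing and hopping [13], and CBO in Hilbert spaces [16]. Adaptive temperatures based on the effective sample size appear in [9].

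Our proofs connect the consensus point with finite differences of large width. These go back to Kiefer and Wolfowitz [18] and, with random signs, to Spall [23]. Shrinking the width is a form of graduated nonconvexity [4]. In one dimension it corresponds to the Steklov regularization of Arıkan, Burachik and Kaya [1], who proved global convergence of a trajectory method for quartic polynomials.

**Scope.** Our parameters differ from those of the experiments in [3], which use $S\approx5$ and $\alpha\ge10^6$. We need polynomially large noise, which does not affect the cost, and nearly equal Gibbs weights. The exponent in Theorem 1.2 is far from practical. We do not treat Euclidean balls together with constraints, the $p$-Laplacian for $p\ne2$, two-sided Allen–Cahn obstacles, or hierarchical noise.

Sections 2 and 3 outline the argument. Section 4 estimates the consensus point, Section 5 proves Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.3.

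## 2 Architecture of the proofs

### 2.1 Step 1: the swarm saturates the trust region

Strong noise throws every particle out of the ball, and the projection returns it to the boundary. In the max-norm the particles become independent random vertices of the box $\mathcal D\cap B_k$. In the Euclidean norm, repeated multiplication and normalization concentrate them near the points $m_k\pm R_ke_j$.

### 2.2 Step 2: the consensus point compares endpoints

In both cases coordinate $j$ is probed at the two ends of an interval. The weighted mean moves towards the better end.

### 2.3 Step 3: the minimizer cannot escape

Suppose that $x_j^*$ is about to leave its interval. It is then close to one endpoint, and by (A2) this endpoint is the better one. Hence the interval follows it. If the intervals shrink slowly enough, they collapse onto $x^*$. No particle needs to visit a neighbourhood of $x^*$ before the end of the run.

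## 3 Main technical challenges

The radius $R_k$ reacts to the motion of the consensus point. Fast motion in one coordinate can enlarge it, while fast shrinking can lose the minimizer in another coordinate. Rule (1.2) balances the two effects. It makes the temperature depend on the sample, so our estimates must hold uniformly in $\alpha$.

For Euclidean balls the particles retain a memory, and a coordinate direction could disappear from the swarm. We show that fluctuations of the consensus point reseed every direction. We also show that particles far from an axis contribute little to the motion along it.

## 4 The consensus point of a saturated swarm

Define $\tau$ by $\gamma(1+\tau)=1-\theta$. We always have $0<10\theta\le\tau\le\chi\le1/10$. A step $k\ge1$ is *matched* if (1.2) holds, that is, if $\varrho_k(\alpha_k)\ge(1+\tau)\varrho_k(0)$. Otherwise it is *capped*, and $\alpha_k=\bar\alpha_k$.

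Raising $\alpha$ by at most $\theta\bar\alpha_k$ changes each normalized weight by a factor between $e^{-\theta\chi}$ and $e^{\theta\chi}$. It therefore moves the consensus point by at most $\theta\varrho_k(\alpha)/5$. In either norm this gives
$$\varrho_k(\alpha_k)\le(1+\tau)(1+\theta/5)\,\varrho_k(0).\tag{4.1}$$

For a box $W=\prod_j[p_j,q_j]$, let $c_j$ be the midpoints and $h_j>0$ the half-widths. Call $r=\max_jh_j$ its *size*. Let $\mathcal E_j^+(x)$ and $\mathcal E_j^-(x)$ be the values of $\mathcal E$ after replacing $x_j$ by $q_j$ and by $p_j$. Put $D_j=\mathcal E_j^+-\mathcal E_j^-$, and let $\bar D_j$ be its average over the vertices of $W$.

**Lemma 4.1.** *Suppose that $|D_j|\le\omega$ at the vertices of $W$ for all $j$. Let $0<4\eta\le\chi$ and $5\ell/\eta^2\le N\le e^\ell$. Let the swarm consist of $N$ independent uniform vertices, and write $m(\alpha)=c+h\odot v(\alpha)$. With probability at least $1-6de^{-\ell}$, for all $j$ and all $\alpha\in[0,\bar\alpha]$,*
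$$\bar\alpha\omega\ge\frac{\chi}{2\sqrt{d\ell}},\qquad|v_j(\alpha)|\le\chi,\qquad\Big|v_j(\alpha)+\frac\alpha2\bar D_j\Big|\le2\chi\alpha\omega+\eta.\tag{4.2}$$

*Proof.* Let $V=c+h\odot z$ with $z$ uniform on $\{\pm1\}^d$. The bounded differences inequality [6] gives
$$\mathbb P\big(|\mathcal E(V)-\mathbb E\,\mathcal E(V)|>\omega\sqrt{d\ell}\,\big)\le2e^{-2\ell}.$$
So the first estimate fails with probability at most $2e^{-\ell}$.

An empirical distribution function of $N$ samples has uniform error above $t$ with probability at most $2e^{-2Nt^2}$ [20]. Hence, outside an event of probability $4de^{-\ell}$, all the events
$$\{\mathcal E(V)\le t,\ z_j=\pm1\},\qquad t\le\infty,\quad j\le d,$$
have empirical frequencies within $\eta/3$ of their probabilities. Fix such a sample, and let $I$ be the interval spanned by its objective values. Each of $\mathcal E_j^\pm(V)$ lies outside $I$ with probability at most $2\eta$.

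Put $\psi(t)=\exp(-\alpha(\Pi_It-\min I))\in[e^{-\chi},1]$. On the sample, $\psi(\mathcal E)$ is proportional to the Gibbs weight. Since $\psi$ is a mixture of indicators of half-lines, the empirical mean of $z_j\psi(\mathcal E)$ is within $2\eta/3$ of
$$\tfrac12\mathbb E\big[\psi(\mathcal E_j^+)-\psi(\mathcal E_j^-)\big]=-\tfrac\alpha2\,\mathbb E[\vartheta D_j].$$
Here $0\le\vartheta\le1$, and $\vartheta\ge e^{-\chi}$ when both $\mathcal E_j^\pm$ lie in $I$. Thus $\mathbb E(1-\vartheta)\le2\chi$. The displayed quantity therefore has modulus at most $\chi/2$ and is within $\chi\alpha\omega$ of $-\alpha\bar D_j/2$.

We obtain $v_j(\alpha)$ by dividing by the empirical mean of $\psi(\mathcal E)$, which lies in $[e^{-\chi},1]$. This gives the other two estimates. ∎

## 5 Global convergence to the minimizer

### 5.1 Global convergence proof for max-norm balls

Let $W_k=\mathcal D\cap B_k$, of size $r_k$. The two projections in (1.1) together clip each coordinate to the corresponding side of $W_k$. For use in Section 6, we allow the target to move.

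Let $P,Q:(0,r_{\rm in}]\to\mathbb R^d$ have $\mathsf L$-Lipschitz components, with $\mathsf L\ge1$. A box $W\subset\mathcal D$ of size $r\le r_{\rm in}$ is *admissible* if
$$p_j\le P_j(r)+r/\kappa\quad\text{and}\quad q_j\ge Q_j(r)-r/\kappa\qquad\text{for all }j.$$
We call $(P,Q)$ a *corridor* down to size $r_*<r_{\rm in}$ if the following hold.

- **(C1)** $P\ge l$ and $Q\le u$. The box $W_{\rm in}$ satisfies $p\le P(r_{\rm in})$ and $q\ge Q(r_{\rm in})$.
- **(C2)** Either $P$ and $Q$ are constant, or some coordinate is unconstrained.
- **(C3)** Every admissible box of size $r\ge r_*$ has a number $\omega>0$ such that $|D_j|\le\omega$ at its vertices for all $j$. Moreover, whenever $h_j\ge(1-1/\kappa)r$,
$$p_j\ge P_j(r)\ \Rightarrow\ \bar D_j\ge\omega/\kappa,\qquad q_j\le Q_j(r)\ \Rightarrow\ \bar D_j\le-\omega/\kappa.$$

**Proposition 5.1.** *Suppose that a corridor exists. Let $K=\lceil2\theta^{-1}\log(r_{\rm in}/r_*)\rceil$ and $\ell\ge\log(CNdK/\delta)$, and assume*
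$$\chi=\frac1{10\kappa},\quad\tau\le\frac{c}{\mathsf L\kappa^2\sqrt{d\ell}},\quad\theta\le\frac{c\tau}{\mathsf L\kappa},\quad N\ge\frac{80\ell}{\theta^2},\quad s\ge C\mathsf aK\Big(\frac{Nd}\delta\Big)^2.\tag{5.1}$$
*With probability at least $1-\delta$ there is $k\le K$ such that $r_k<r_*$, the boxes $W_0,\dots,W_k$ are admissible, and $(1-2\tau)R_k\le r_k$.*

*Proof.* Put $\eta=\theta/4$ and $W_{-1}=W_{\rm in}$. Call step $k\ge1$ *good* if all particles $X_k^i$ are vertices of $W_{k-1}$ and (4.2) holds for this box.

Call step $0$ good if, in each coordinate, the sample mean, minimum and maximum are within $\eta h_j$ of $c_j$, $p_j$ and $q_j$, and all particles are at distance at least $\delta h_j/(8Nd)$ from the mean. By Hoeffding's inequality and the bounded initial density, this fails with probability at most $4de^{-\ell}+\delta/4$.

Below, unprimed quantities refer to $W_{k-1}$ and primed ones to $W_k$.

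**The box changes slowly.** In a good step $k\ge1$, both ends of each side are occupied, because $|v_j|<1$. Thus $\varrho_k(\alpha)=\max_jh_j(1+|v_j(\alpha)|)$, and $r\le\varrho_k(0)\le(1+\eta)r$. Every particle lies within $(1-\gamma)\varrho_k(\alpha_k)$ of $B_k$, and by (4.1) this distance is at most $\frac32\tau r$. Consequently,
$$p_j'\le p_j+2\tau r,\qquad q_j'\ge q_j-2\tau r,\qquad(1-2\tau)r\le r'\le R'\le(1-\theta/2)r.\tag{5.2}$$
The same argument gives (5.2) for a good step $0$. After $K+1$ good steps the size is below $r_*$.

**Good steps preserve admissibility.** We show by induction that
$$y_j:=p_j-P_j(r)\le r/(32\kappa).$$
The upper endpoints are treated symmetrically.

If $y_j\le0$, then (5.2) gives $y_j'\le4\mathsf L\tau r\le r'/(32\kappa)$. This covers step $0$. If $p_j'=l_j$, then $y_j'\le0$ by (C1).

In the remaining case $y_j>0$ and $p_j-p_j'=R'-h_j(1+v_j)$, where $v_j=v_j(\alpha_k)$. It suffices to prove
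$$R'-h_j(1+v_j)\ \ge\ |P_j(r)-P_j(r')|+\frac{r-r'}{32\kappa}.\tag{5.3}$$
The right side is at most $3\mathsf L\tau r$. If $h_j<(1-1/\kappa)r$, then $|v_j|\le\chi$ makes the left side at least $(0.9/\kappa-2\tau)r$, and (5.3) follows. Otherwise (C3) and (4.2) give
$$v_j\le-\frac{\alpha_k\omega}{4\kappa}+\eta.$$

In a capped step, the left side of (5.3) is then at least
$$\Big(\frac{\chi}{8\kappa\sqrt{d\ell}}-\eta-2\tau\Big)r\ge3\mathsf L\tau r.$$

In a matched step, $R'\ge(1-\theta)r$, and some coordinate has $|v_{j'}|\ge\tau$. By (4.2) this forces $\alpha_k\omega\ge\tau$. The left side of (5.3) is therefore at least
$$\Big(\frac{\tau}{4\kappa}-\eta-\theta\Big)r\ge\frac{\tau r}{8\kappa}.$$
The second term on the right is at most $\tau r/(16\kappa)$. The first vanishes if $P$ is constant. Otherwise (C2) gives $r'=R'$, so the first term is at most $\mathsf L\theta r\le\tau r/(16\kappa)$. This proves (5.3).

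**All steps are good.** Suppose that steps $0,\dots,k$ are good and $r_k\ge r_*$. We claim that
$$2h_j'\le\Gamma\,|X_{k,j}^i-m_{k,j}|\quad\text{for all }i,j,\qquad\Gamma=16\,\mathsf aNd/\delta.$$
For $k=0$ this follows from the definition of a good step. For $k\ge1$ the distance on the right is at least $0.9h_j$, while $2h_j'\le2\min\{R_{k-1},u_j-l_j\}\le4h_j$.

Before clipping, the new offset is $(a+s\xi^i_{k,j})(X_{k,j}^i-m_{k,j})$. So each endpoint of side $j$ of $W_k$ is chosen with conditional probability at least $\frac12-(\Gamma+1)/s$, independently over $i$ and $j$. The next swarm is thus within total variation distance $2Nd(\Gamma+1)/s$ of independent uniform vertices.

By Lemma 4.1, step $k+1$ fails to be good with conditional probability at most $6de^{-\ell}+2Nd(\Gamma+1)/s$. A union bound completes the proof. ∎

*Proof of Theorem 1.1.* Take $P=Q=x^*$, $\mathsf L=1$ and $r_*=\varepsilon/4$. An admissible box lies within max-norm distance $3r$ of $x^*$, so (A1) gives $|D_j|\le\omega(r)$.

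If $p_j\ge x_j^*$ and $h_j\ge r/2$, then $|p_j-x_j^*|\le r/\kappa$ and $q_j-x_j^*\ge r$. Assumption (A2) gives $D_j\ge\omega(r)/\kappa$ at every vertex. The other case is symmetric, so $(P,Q)$ is a corridor.

Take $\ell=C\log\Upsilon$, take $\tau$ and $\theta$ as large as (5.1) permits, and let $N=\lceil80\ell/\theta^2\rceil$. These choices satisfy the stated bounds. When $r_k<r_*$ we have $R_k\le\varepsilon/3$. At the first step with $R_k\le\varepsil3$, admissibility gives $|m_k-x^*|_\infty\le3r_k\le\varepsilon$. ∎

### 5.2 Global convergence proof for Euclidean balls

For a large absolute constant $C_0$, set
$$A=\lceil C_0\kappa\log\kappa\rceil,\qquad\ell=\lceil\log(A\Upsilon)\rceil,\qquad\chi=e^{-A\ell},$$
$$\tau=\chi^2,\qquad\theta=\chi^3,\qquad\eta=\chi^4,\qquad N=\lceil\chi^{-20}\rceil .$$
Let $K=\lceil2\theta^{-1}\log(6\sqrt d\,r_{\rm in}/\varepsilon)\rceil\le\chi^{-4}$. Then $N,K\le\Upsilon^{C\kappa\log\kappa}$.

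We use repeatedly that $d,\kappa,A,1/\delta\le e^\ell$. Also, for any fixed absolute $C$, we have $e^{C\ell}\le\chi^{-1/100}$ once $C_0$ is large.

Write $\mathsf n(x)=x/|x|$ and $Y_k^i=X_k^i-m_k$. We first replace (1.1) by
$$X_{k+1}^i=m_k+R_kZ_{k+1}^i,\qquad Z_{k+1}^i=\mathsf n(\xi_k^i\odot Y_k^i).\tag{5.4}$$
The replacement is justified at the end of this section. Define $v_k$ by $m_k=m_{k-1}+R_{k-1}v_k$. For $k\ge1$ we then have $Z_{k+1}^i=\mathsf n(\xi_k^i\odot(Z_k^i-v_k))$.

To measure concentration near an axis, define $\phi$ on $[0,1]$ by
$$\phi(z)=-z\ \text{ for }z\le1-\tfrac1{2\kappa},\qquad\phi(z)=\tfrac1{2\kappa}\ \text{ for }z\ge1-\tfrac1{4\kappa},$$
and by linear interpolation in between. It is $4\kappa$-Lipschitz. The next lemma concerns a single particle and is proved in the Appendix.

**Lemma 5.2 (localization).** *There are absolute constants $c_1>0$ and $C_1\ge3$ such that the following holds with $t_0=\lceil c_1A^2\ell\rceil$ and $\mathsf p=e^{-C_1\ell}$. Let $Y\ne0$ and $v_1,v_2,\dots$ be deterministic, with $|v_n|\le3\chi$. Put $Z_1=\mathsf n(\xi_0\odot Y)$ and $Z_{n+1}=\mathsf n(\xi_n\odot(Z_n-v_n))$. Then for $t_0\le t\le2t_0$ and every $j$,*
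$$\mathbb E\,\phi(|Z_{t,j}|)\ge\frac{\mathsf p}{4\kappa}\,\mathbf 1\{|Y_j|\ge\chi^{21}|Y|\}-5\mathsf p^2.$$

Its counterpart for the swarm holds for every objective function.

**Lemma 5.3.** *With probability at least $1-\delta/2$, the process (5.4) has the following properties for all $k\le K$ and all $j$.*

- **(G1)** *If $k\ge1$, then $\bar Z_k=N^{-1}\sum_iZ_k^i$ satisfies $|\bar Z_k|\le\eta$. Each sign is taken by at least $N/3$ of the numbers $Z_{k,j}^i$.*
- **(G2)** *If $k\ge t_0$, then $N^{-1}\sum_i\phi(|Z_{k,j}^i|)\ge\mathsf p^2$.*
- **(G3)** *If $k=0$ or $k\ge t_0$, at least $N/3$ particles satisfy $|Y_{k,j}^i|\ge\chi^{21}|Y_k^i|$.*

*In addition, all Gaussian variables used have modulus in $[N^{-2},N]$.*

*Proof.* The last assertion fails with probability at most $CdK/N$. For the others we bound the probability of a first failure.

Given the past and the moduli of the current Gaussian variables, the signs of the $Z_{k,j}^i$ are independent and fair. (A zero coordinate is assigned a fair sign.) Hoeffding's inequality gives (G1) outside probability $Cde^{-cN\eta^2/d}$. The weights are within a factor $e^\chi$ of $1/N$, so (G1) implies $|v_k|\le3\chi$. Hoeffding's inequality also gives (G3) for the uniform initial swarm.

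**Proof of (G2).** Let $k'=t_0(\lfloor k/t_0\rfloor-1)$ and $t=k-k'\in[t_0,2t_0)$. Condition on the swarm at time $k'$, where (G3) holds. Replace $v_{k'+1},\dots,v_{k-1}$ by fixed vectors of norm at most $3\chi$. The particles are then independent. By Lemma 5.2, the average in (G2) has expectation at least $\mathsf p/(12\kappa)-5\mathsf p^2\ge3\mathsf p^2$. It is therefore at least $2\mathsf p^2$ outside probability $e^{-cN\mathsf p^4}$.

When all Gaussian moduli lie in $[N^{-2},N]$, the map $y\mapsto\mathsf n(\xi\odot y)$ is $4N^3$-Lipschitz on $\{|y|\ge1/2\}$. Apply the preceding bound on a net of mesh $N^{-5t}$ in the set of possible sequences. This net has at most $\exp(Cdt^2\log N)$ elements. Approximating the actual sequence by a net point changes the average by less than $\mathsf p^2$. Thus (G2) fails with probability at most $\exp(Cdt^2\log N-cN\mathsf p^4)$.

**Proof of (G3).** By (G2), the set $J=\{i:|Z_{k,j}^i|\ge1/2\}$ has at least $\mathsf p^2N$ elements. Condition on everything up to time $k$ except the signs of $Z_{k,j}^i$, $i\in J$. Each $\mathcal E_i=\mathcal E(X_k^i)$ now has at most two possible values.

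Order the particles by their larger possible value, and let $n=\lceil2\log_2N\rceil$. Outside probability $N^{-2}$, one of the top $n$ particles takes its larger value. The sample maximum is then one of $2n$ fixed numbers. The same holds for the minimum. So, outside probability $2N^{-2}$, the pair $(\alpha_k,\max_i\mathcal E_i)$ belongs to a fixed set of at most $Cn^2/\theta$ attainable pairs $(\alpha,E)$.

For each such pair, the sum $\sum_ie^{\alpha(E-\mathcal E_i)}Z_{k,j}^i$ has independent terms. For $i\in J$ the two possible values of the term have opposite signs. They differ by at least $1/2$, since one possible value of $\mathcal E_i$ is at most $E$. By the Erdős–Littlewood–Offord inequality [11], such a sum lies in a given interval of length less than $1/2$ with probability at most $|J|^{-1/2}$.

For the realized pair, $v_{k,j}$ is this sum divided by a number not exceeding $e^\chi N$. Hence $|v_{k,j}|\ge1/(10N)$ outside probability
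$$2N^{-2}+\frac{Cn^2}{\theta\,\mathsf p\sqrt N}\le\chi^6.$$
By (G1), at least $N/3$ particles have the sign opposite to that of $v_{k,j}$. They satisfy (G3).

Summing the failure probabilities over $k$ and $j$ proves the lemma. ∎

*Proof of Theorem 1.2.* Work on the event of Lemma 5.3. Fix $k\ge1$ before or at the stopping step, and write $m=m_{k-1}$, $R=R_{k-1}$ and $Z^i=Z_k^i$.

For every vector $v$ we have $N^{-1}\sum_i|Z^i-v|^2\ge1-\eta^2$. Thus $\varrho_k(\alpha)\ge(1-\eta)R$ for all $\alpha$, while $\varrho_k(0)\le(1+\eta)R$. With (4.1) we obtain
$$(1-2\tau)R\le R_k\le(1-\theta/2)R,\qquad R_k\ge(1-2\theta)R\ \text{ in a matched step}.\tag{5.5}$$
Since $R_0\le2\sqrt d\,r_{\rm in}$, the radius reaches $\varepsilon/3$ within $K$ steps.

Put $y_{k,j}=(m_{k,j}-x_j^*)/R_k$. It remains to prove that $|y_{k,j}|\le1+1/(2\kappa)$ until then. Outside probability $\delta/8$, the initial sample gives $|y_{0,j}|\le1+C\chi$. While $|y_{k,j}|\le2$, one step changes it by at most $C\chi$, and $Ct_0\chi<1/(4\kappa)$. By symmetry it therefore suffices to show
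$$y_{k,j}\le y_{k-1,j}\qquad\text{if }k\ge t_0\text{ and }y_{k-1,j}\ge1,\tag{5.6}$$
assuming the desired bound at time $k-1$.

All points of $m+[-R,R]^d$ are within max-norm distance $3R$ of $x^*$. By (A1), the oscillation of $\mathcal E$ on this cube is at most $d\omega$, where $\omega=\omega(R)$.

Let $D^i$ be the objective at $X_k^i$ with coordinate $j$ set to $m_j+R|Z_j^i|$, minus the objective with this coordinate set to $m_j-R|Z_j^i|$. We always have $D^i\ge-\omega$. If $|Z_j^i|\ge1-1/(2\kappa)$, then (A2) gives $D^i\ge\omega/\kappa$. Hence $|Z_j^i|D^i\ge\omega\,\phi(|Z_j^i|)$.

Apply Hoeffding's inequality to the signs in coordinate $j$, and use (G1) and (G2). Outside probability $2e^{-N\eta^2/2}$, the empirical covariance satisfies
$$\frac1N\sum_i(\mathcal E_i-\bar{\mathcal E})Z_j^i\ \ge\ \frac1{2N}\sum_i|Z_j^i|D^i-2d\eta\omega\ \ge\ \frac{\mathsf p^2\omega}{3}.$$

Let $\beta=\alpha_k(\max_i\mathcal E_i-\min_i\mathcal E_i)\le\min\{\chi,\alpha_kd\omega\}$. The normalized weights equal $N^{-1}\big(1-\alpha_k(\mathcal E_i-\bar{\mathcal E})+O(\beta^2)\big)$. Therefore
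$$v_{k,j}\le\eta-\frac{\mathsf p^2\beta}{4d},\qquad|v_k|\le\eta+2\beta.$$
In a capped step $\beta=\chi$, so $v_{k,j}\le-4\tau$. In a matched step $1+|v_k|\ge(1+\tau)(1-\eta)$, so $\beta\ge\tau/4$ and $v_{k,j}\le-4\theta$. Since $y_{k,j}=(y_{k-1,j}+v_{k,j})R/R_k$, estimate (5.5) gives (5.6) in both cases.

Finally we return to (1.1). Replacing all variables $a/s+\xi^i_{k,j}$ by $\xi^i_{k,j}$ changes their joint law by at most $NdK/s$ in total variation. Outside probability $C\sqrt d/N^2$ we have $|Y_0^i|\ge N^{-3}R_0$ for all $i$. For $k\ge1$, property (G1) gives $|Y_k^i|\ge R_k/2$. Thus $s|\xi_k^i\odot Y_k^i|\ge R_k$, and projection onto $B_k$ gives exactly (5.4). The total failure probability is at most $\delta$. ∎

## 6 Application to a PDE problem with an obstacle

We prove Theorem 1.3 by constructing a corridor from sub- and supersolutions. Their comparison with multiples of a positive solution is classical [19]. In this section, *polynomial* means bounded by a power of $M/(\epsilon\varepsilon)$, with constants depending on $n$ and $\mathsf b$. We may assume $\varepsilon\le1$.

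Let $(\mathcal Lx)_j=\sum_{j'\sim j}(x_j-x_{j'})$, always with boundary values $g$. Define
$$G_j(x,r)=(\mathcal Lx)_j+\Lambda x_j(x_j^2+r^2-1).$$
For every box, expanding (1.3) gives
$$\bar D_j=2h_j\,G_j(c,h_j).\tag{6.1}$$
The function $G_j$ is nonincreasing in every $x_{j'}$ with $j'\ne j$.

### 6.1 A positive minimizer

Let $H_j=j_1/M$ if $n=1$. Otherwise let
$$H_j=\frac{\sinh(\nu j_1)}{\sinh(\nu M)}\prod_{i=2}^n\sin\frac{\pi j_i}M,$$
where $\nu=O(1/M)$ makes $H$ discrete harmonic. Its boundary values do not exceed $g$, so $\mathcal L(tH)\le0$ for $t\in[0,1]$. Its minimum $H_*$ over the interior nodes is at least a constant times $M^{-n}$.

Let $w$ solve the discrete Poisson equation with right side $1$ and zero boundary values. Comparison with $j_1(M-j_1)/2$ gives $0<w\le M^2$.

Taking absolute values and truncating at $\mathsf b$ preserve feasibility and do not increase (1.3). So there is a global minimizer with $0\le x^*\le\mathsf b$. It satisfies $G_j(x^*,0)\ge0$, with equality if $x_j^*>l_j$. On the set $\{x^*<H\}$ this gives $\mathcal Lx^*\ge0\ge\mathcal LH$. By the maximum principle the set is empty, so $x^*\ge H_*$.

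Let $\bar g_j\ge0$ be the sum of the boundary values adjacent to $j$. For $\vartheta>0$,
$$G_j(\vartheta x^*,r)=\vartheta G_j(x^*,0)+(\vartheta-1)\bar g_j+\Lambda\vartheta x_j^*\big((\vartheta^2-1)(x_j^*)^2+r^2\big).\tag{6.2}$$

### 6.2 The barriers

Put $\varepsilon'=\varepsilon/(2\mathsf b)$ and $r_*=\varepsilon'H_*/4$, and note that $r_{\rm in}=\mathsf b$. The upper barrier is
$$\overline x(r)=(1+\varepsilon'+r/H_*)\,x^*.$$
By (6.2), $G_j(\overline x(r),r)\ge\Lambda\varepsilon'H_*^3$ for all $j$ and $r$.

For the lower barrier, put $t=\epsilon\sqrt{H_*/12}$ and $\mu=tH_*/(2M^2)$. Let $t(r)=0$ for $r\ge1$ and $t(r)=t$ for $r\le1-t^2$, with linear interpolation in between. Set
$$x^{\rm I}(r)=t(r)H-\mu w.$$
Then $|x^{\rm I}|_\infty\le t$ and $\mathcal Lx^{\rm I}\le-\mu$. We bound the nonlinear term of $G_j(x^{\rm I}(r),r)$ in three ranges.

- For $r\ge1$ it is nonpositive, since $x^{\rm I}\le0$.
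- For $1-t^2\le r\le1$ it is at most $3\Lambda t^3=\mu/2$.
- For $r\le1-t^2$ it is at most $\Lambda t^3$, since $x^{\rm I}\ge\mu M^2>0$.

Hence $G_j(x^{\rm I}(r),r)\le-\mu/2$ throughout.

Next let $\vartheta_0=\mu M^2/\mathsf b$. Let $\vartheta(r)$ equal $\vartheta_0$ at $r=2r_*$ and $1-\varepsilon'$ for $r\le r_*$, again interpolating linearly. For $r\le2r_*$ put $x^{\rm II}(r)=\vartheta(r)x^*$. If $x_j^*>l_j$, then (6.2) gives
$$G_j(x^{\rm II}(r),r)\le-\tfrac12\Lambda\vartheta_0\varepsilon'H_*^3.$$
If $x_j^*=l_j$, then $x_j^{\rm II}(r)+r<l_j$.

Define $\underline x=x^{\rm I}$ for $r\ge2r_*$, and $\underline x=\max\{x^{\rm I},x^{\rm II}\}$ coordinatewise for $r\le2r_*$. The definitions agree at $2r_*$. Both barriers have polynomial size and polynomial Lipschitz constant. By the monotonicity of $G_j$, there is $\mu_*>0$ with $1/\mu_*$ polynomial such that
$$G_j(\overline x(r),r)\ge\mu_*,\qquad G_j(\underline x(r),r)\le-\mu_*\ \text{ whenever }\underline x_j(r)+r\ge l_j.\tag{6.3}$$

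### 6.3 Proof of Theorem 1.3

Set $P_j(r)=\overline x_j(r)-r$ and $Q_j(r)=\underline x_j(r)+r$. Condition (C1) holds because $P\ge x^*$, $x^*\in W_{\rm in}$ and $\underline x(\mathsf b)\le0$. Condition (C2) holds by hypothesis.

The midpoint of an admissible box satisfies
$$\underline x_j(r)-r/\kappa\le c_j\le\overline x_j(r)+r/\kappa\qquad\text{for all }j.\tag{6.4}$$
Thus its vertices are polynomially bounded, and $|D_j|\le\omega:=\omega_*r$ with $\omega_*$ polynomial.

Suppose that $h_j\ge(1-1/\kappa)r$ and $q_j\le Q_j(r)$. Then $|c_j-\underline x_j(r)|\le r/\kappa$ and $l_j\le\underline x_j(r)+r$. By (6.4) and monotonicity, $G_j(c,h_j)$ exceeds $G_j(\underline x(r),r)$ by at most a polynomial divided by $\kappa$. For a sufficiently large polynomial $\kappa$, equations (6.1) and (6.3) give
$$\bar D_j\le-\mu_*r/2\le-\omega/\kappa.$$
The case $p_j\ge P_j(r)$ follows in the same way from the upper barrier. This proves (C3).

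Proposition 5.1 now applies with polynomial $\kappa$ and $\mathsf L$. Stop at the first $k$ with $r_k<r_*$. There (6.4) gives
$$|m_k-x^*|_\infty\le\tfrac54\mathsf b\varepsilon'+2r_*\le\varepsilon.\qquad∎$$

## Appendix: proof of Lemma 5.2

Put $F=A\ell=\log(1/\chi)$. Multiplying all Gaussian variables by one constant does not change $Z_n$, so we rescale them to have $\mathbb E\log|\xi_{n,j}|=0$. Let $S_n$ be a sum of $n$ independent copies of $\log|\xi_{0,1}|$. We use three facts.

1. Bernstein's inequality [6] gives $\mathbb P(|S_n|>F/8)\le2\exp(-c\min\{F^2/n,F\})$.
2. If $n\ge c'A^2\ell$ and $A$ is large in terms of $c'$, then $\mathbb P(S_n>22F)\ge e^{-C(c')\ell}$. To see this, split the sum into $\ell$ blocks. By the central limit theorem, each exceeds $22A$ with probability bounded below.
3. The function $\Phi_n(x)=\mathbb P(S_n>x)$ is log-concave. Indeed, $\log|\xi_{0,1}|$ has a log-concave density, and convolution and integration preserve log-concavity [22].

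It is convenient to remove the normalization. Set $v_t=0$ and $U_0=Y/|Y|$, and define
$$V_{n+1}=\xi_n\odot U_n,\qquad U_{n+1}=V_{n+1}-|V_{n+1}|\,v_{n+1}.\tag{A.1}$$
Then $Z_n=\mathsf n(V_n)$ and $|V_n|\le2|U_n|$.

Call a coordinate $j'$ *calm* on a time interval if the sum of $\log|\xi_{n,j'}|$ over every subinterval has modulus at most $F/8$. By Fact 1 and a union bound, we can fix $c_1$ so that all coordinates are calm on $[0,t)$ with probability at least $1/2$.

**Reaching the axis.** We show that, for a suitable $C_1$,
$$\mathbb P(|Z_{t,j}|\ge1-\chi)\ge\mathsf p\qquad\text{if }|U_{0,j}|\ge\chi^{21}.\tag{A.2}$$
Condition on the noise in the other coordinates, and assume that they are calm. Given the past,
$$U_{n+1,j}=f(\xi_{n,j}U_{n,j}),\qquad f(x)=x-v_{n+1,j}\sqrt{x^2+b^2},$$
with $b$ fixed. Since $f'\ge1-3\chi$, the preimage of $[-x,x]$ is an interval of length at most $2x/(1-3\chi)$. Among intervals of a given length, the centered one has the largest Gaussian measure.

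Hence the increment of $\log|U_{n,j}|$ conditionally dominates $\log|\xi_{0,1}|-4\chi$ in distribution. By quantile coupling, the increments are at least $\zeta_n-4\chi$, where the $\zeta_n$ are independent copies of $\log|\xi_{0,1}|$.

The two events
$$\sum_{n<t}\zeta_n\ge22F,\qquad\min_{n'<t}\ \sum_{n'\le n<t}\zeta_n\ge-F/8$$
are increasing in the $\zeta_n$, so they are positively correlated by Harris's inequality [6]. By Facts 1 and 2, both occur with probability at least $e^{-C\ell}$. On their intersection,
$$u:=|U_{t,j}|\ge e^F/2,\qquad\max_{n\le t}|U_{n,j}|\le2e^{F/8}u.$$

Let $b_*$ be the largest norm of $U_n$, $n\le t$, with coordinate $j$ omitted. Iterating (A.1) in the calm coordinates gives
$$b_*\le e^{F/8}\big(1+6\chi t\,(b_*+2e^{F/8}u)\big).$$
Therefore $b_*\le2e^{F/8}+24t\chi^{3/4}u\le\chi^{1/2}u$. This implies $|Z_{t,j}|\ge1-\chi$ and proves (A.2).

**Removing the last shifts.** By Fact 1, we can fix $c_2\le c_1$ so that all coordinates are calm during the last $t'=\lceil c_2A^2\ell\rceil$ steps, outside probability $\mathsf p^2$.

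Rescale so that $|U_{t-t'}|=1$. Let $\tilde V$ result from these last steps with all $v_n$ replaced by zero, and put $\tilde Z=\mathsf n(\tilde V)$. On the calm event, iteration of (A.1) gives
$$\max_{t-t'\le n\le t}|U_n|\le2e^{F/8},\qquad|V_t-\tilde V|\le12t\chi e^{F/4},\qquad|\tilde V|\ge e^{-F/8}.$$
Consequently,
$$\mathbb P\big(|Z_t-\tilde Z|>\chi^{1/2}\big)\le\mathsf p^2.\tag{A.3}$$

**Intermediate directions are rare.** Let $T=\log\big(|\tilde Z_j|/(1-\tilde Z_j^2)^{1/2}\big)$. This is the sum of a copy of $S_{t'}$ and an independent variable.

Choose $x_0$ with $\Phi_{t'}(x_0)=\mathsf p^2$. The choice of $c_2$ gives $x_0\le F/8$. The function $-\log\Phi_{t'}$ is convex and nonnegative, and by Fact 2 it is at most $C\ell$ at $22F$. Its derivative on $(-\infty,x_0]$ is therefore at most $\nu=C/A$. Treating $x\le x_0$ and $x>x_0$ separately, we get
$$\Phi_{t'}(x-y)\le e^{\nu y}\big(\Phi_{t'}(x)+\mathsf p^2\big)\qquad\text{for all }x\in\mathbb R,\ y\ge0.$$
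By independence, the tail function of $T$ satisfies the same inequality.

Let $T_0\in(0,\log4\kappa)$ be the value of $T$ corresponding to $|\tilde Z_j|=1-1/(4\kappa)$, and put $\mathsf q=\mathbb P(T>T_0)$. Since $|\tilde Z_j|\le\min\{1,e^T\}$,
$$\mathbb E\big[|\tilde Z_j|\mathbf 1_{T\le T_0}\big]\le\int_{-\infty}^0e^x\,\mathbb P(x<T\le T_0)\,dx\le\frac{e^{\nu T_0}}{1-\nu}(\mathsf q+\mathsf p^2)-\mathsf q\le\frac{\mathsf q}{4\kappa}+2\mathsf p^2.$$
The last step uses $A\ge C_0\kappa\log\kappa$. It follows that $\mathbb E\,\phi(|\tilde Z_j|)\ge\mathsf q/(4\kappa)-2\mathsf p^2$.

By (A.3), replacing $\tilde Z$ with $Z_t$ lowers this expectation by at most $2\mathsf p^2$. If $|Y_j|\ge\chi^{21}|Y|$, then (A.2) and (A.3) give $\mathsf q\ge\mathsf p-\mathsf p^2$. The lemma follows. ∎
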